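# A Direct Proof That Continual Learning in Homogeneous Networks Performs Sequential Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schliserman, Buzaglo, Evron and Soudry (2026) showed that, as regularization vanishes, continual classification in a homogeneous model follows a sequence of projections onto the margin sets of the tasks. Their proof goes through Γ-convergence. We derive the full theorem from one inequality, which compares each iterate with a rescaled feasible point. The only tool beyond elementary estimates is the Bolzano–Weierstrass theorem, applied once. The same argument covers inexact training and continual regression.

## 1 Introduction

A continual learner meets its tasks one at a time and must fit each without losing the earlier ones. A common safeguard is to penalize movement away from the current parameters (e.g., Kirkpatrick et al., 2017). With an isotropic penalty, the update is

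$$
\Theta_t^{(\lambda)}\in\operatorname*{argmin}_{\Theta}\Big\{\mathcal L_t(\Theta)+\lambda\big\|\Theta-\Theta_{t-1}^{(\lambda)}\big\|^2\Big\}.
$$

On separable data, this update has a geometric description as $\lambda\downarrow0$. For a single task, it maximizes the normalized margin. Rosset et al. (2004) proved this for linear models, and Wei et al. (2019) for homogeneous deep neural networks (DNNs).

With several tasks, the scale of an iterate matters too, since that iterate is the center of the next penalty. Evron et al. (2023) tracked both scale and direction in linear models and obtained successive projections onto convex margin sets. Schliserman et al. (2026) extended this description to homogeneous DNNs, whose margin sets can be nonconvex. That extension is their main theorem. To our knowledge, their Γ-convergence argument is the only proof of it so far. We give a shorter, elementary one.

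**Summary of contributions.**

1. We prove the theorem from a single comparison inequality, with no limit functional, auxiliary lemma or case analysis.
2. The same inequality bounds the step length and the margin at small positive $\lambda$, and it tolerates optimization error.
3. We obtain the corresponding regression theorem by the same steps.

## 2 Sequential Projections in Homogeneous DNNs from One Comparison

**Notation.** We write $[n]\triangleq\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean, and $d(u,\mathcal C)$ is the distance from $u$ to a set $\mathcal C$.

**Models.** A real-valued model $f(\mathbf x;\Theta)$ with $\Theta\in\mathbb R^p$ is *$r$-positively-homogeneous* if $f(\mathbf x;c\Theta)=c^rf(\mathbf x;\Theta)$ for every $c>0$. Bias-free ReLU networks of depth $r$ are the standard example.

### 2.1 Setting: Separable Classification Tasks

**Learning setup.** There are $M$ tasks. Task $m$ has inputs $\mathbf x_i^{(m)}$ and labels $y_i^{(m)}\in\{-1,1\}$, for $i\in[n_m]$. Its margin, feasible set and logistic loss are

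$$
q_m(\Theta)\triangleq\min_{i\in[n_m]}y_i^{(m)}f(\mathbf x_i^{(m)};\Theta),
\qquad
\mathcal C_m\triangleq\{\Theta\mid q_m(\Theta)\ge1\},
$$

$$
\mathcal L_m(\Theta)\triangleq\frac1{n_m}\sum_{i=1}^{n_m}\log\Big(1+e^{-y_i^{(m)}f(\mathbf x_i^{(m)};\Theta)}\Big).
$$

The tasks arrive in an arbitrary order $\tau:[k]\to[M]$, where $k$ is fixed. They need not be jointly separable.

**Conventions.** We take $r>0$ and the sets $\mathcal C_m$ to be closed. Closedness is automatic when $f$ is continuous in $\Theta$.

Schliserman et al. (2026) use both conditions implicitly. Their proof needs $(\log\frac1\lambda)^{1/r}\to\infty$. It also needs margins to stay bounded away from $1$ along a sequence with an infeasible limit. Appendix A.2 shows that the theorem fails without either condition, so nothing is lost by stating them.

### 2.2 Fundamental Result: From Weak Regularization to Margin Projections

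**Learning algorithm.** We compare two procedures. Both start at the origin, $\Theta_0^{(\lambda)}=\bar\Theta_0=\mathbf 0$, and run for $t=1,\dots,k$.

*Algorithm 1 (regularized learning):*
$$
\Theta_t^{(\lambda)}\in\operatorname*{argmin}_{\Theta\in\mathbb R^p}\Big\{\mathcal L_{\tau(t)}(\Theta)+\lambda\big\|\Theta-\Theta_{t-1}^{(\lambda)}\big\|^2\Big\}.
$$

*Algorithm 2 (margin projections):*
$$
\bar\Theta_t\in\Pi_{\tau(t)}(\bar\Theta_{t-1})\triangleq\operatorname*{argmin}_{z\in\mathcal C_{\tau(t)}}\big\|z-\bar\Theta_{t-1}\big\|^2.
$$

Minimizers need not be unique, and a *run* is any admissible sequence of choices. For continuous $f$, Algorithm 1 always has a run, since its objective is continuous and coercive.

**Theorem 1 (Schliserman et al., 2026, Theorem 1).** *Let $f$ be $r$-positively-homogeneous, and let $\mathcal C_1,\dots,\mathcal C_M$ be nonempty. Take any sequence $\lambda\downarrow0$ and any run of Algorithm 1 for each $\lambda$. Then there are a subsequence $(\lambda_j)$ and a run $(\bar\Theta_t)$ of Algorithm 2 such that, for all $t\in[k]$, we have $\bar\Theta_t\neq\mathbf 0$ and*

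$$
\frac{\Theta_t^{(\lambda_j)}}{\big(\log\frac1{\lambda_j}\big)^{1/r}}\longrightarrow\bar\Theta_t,
\qquad\qquad
\frac{\Theta_t^{(\lambda_j)}}{\big\|\Theta_t^{(\lambda_j)}\big\|}\longrightarrow\frac{\bar\Theta_t}{\|\bar\Theta_t\|}.
$$

Appendix A.1 contains the complete proof. We first relate it to earlier arguments and explain its idea.

**Comparison to prior work.** At each iteration, Schliserman et al. (2026) show that the rescaled objectives Γ-converge to a squared distance plus the indicator of the feasible set. This requires a liminf inequality along every convergent sequence and a recovery sequence at every point. They then check equicoercivity and invoke the fundamental theorem of Γ-convergence (Braides, 2006).

The proof of that fundamental theorem itself compares minimizers with competitors. Our saving comes from making the comparison first, on the actual iterates. It shows at once that their loss is at most $\lambda$ times a power of $\log\frac1\lambda$, which forces their rescaled margins to be at least $1-o(1)$. Arbitrary sequences, infeasible limits and misclassified examples then need no treatment.

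*Table 1: Ingredients of the two proofs.*

| | Schliserman et al. (2026) | This paper |
|---|---|---|
| Object studied | Rescaled objectives on all of $\mathbb R^p$ | The iterates |
| What is verified | Liminf inequality (three cases), limsup inequality (two cases), equicoercivity | One comparison and the margin bound it implies |
| Theorem invoked | Fundamental theorem of Γ-convergence | Bolzano–Weierstrass |
| Subsequence extractions | $k$, nested | One |

The individual ingredients are known.

- The scale $(\log\frac1\lambda)^{1/r}$ and the loss estimates at that scale come from Schliserman et al. (2026). For $r=1$, the scale appears in Evron et al. (2023).
- Comparison with a rescaled separator underlies the single-task results of Rosset et al. (2004), Wei et al. (2019) and Nacson et al. (2019).
- Restoring feasibility by dividing by a root of the margin is standard (e.g., Lyu and Li, 2020).
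- The overall pattern is the classical convergence proof for penalty methods (e.g., Nocedal and Wright, 2006, Theorem 17.1). Here the center moves with $\lambda$, and the penalty does not vanish on the feasible set.

Our proof invokes no result from these works.

**Proof sketch.** Let $c=(\log\frac1\lambda)^{1/r}$ and $u_t=\Theta_t^{(\lambda)}/c$. For any $z\in\mathcal C_{\tau(t)}$, the point $cz$ has loss at most $\lambda$. Comparing the minimizer with $cz$ gives

$$
\frac{\mathcal L_{\tau(t)}(cu_t)}{\lambda c^2}+\|u_t-u_{t-1}\|^2\le\frac1{c^2}+\|z-u_{t-1}\|^2 .
$$

The bound on the first term makes every limit of $u_t$ feasible. The bound on the second term keeps $u_t$ bounded and shows that, in the limit, no feasible point is closer to the previous iterate.

**Remark 2 (Positive regularization).** Inequalities (2) and (3) in the proof give, for small $\lambda$,

$$
\|u_t-u_{t-1}\|^2\le d^2(u_{t-1},\mathcal C_{\tau(t)})+\big(\log\tfrac1\lambda\big)^{-2/r},
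\qquad
q_{\tau(t)}(u_t)\ge1-O\!\left(\frac{\log\log(1/\lambda)}{\log(1/\lambda)}\right).
$$

The implied constant depends on the model, the tasks and $k$.

**Remark 3 (Inexact training).** Theorem 1 remains true if each step of Algorithm 1 is solved up to an additive error $\varepsilon_\lambda=o(\lambda c^2)$ in the objective. The term $1/c^2$ in the comparison becomes $1/c^2+\varepsilon_\lambda/(\lambda c^2)$, and the proof uses only that this term tends to zero.

## 3 Extension: The Same Comparison for Continual Regression

**Notational adjustments.** The labels are now real. Both algorithms use

$$
\mathcal L_m(\Theta)\triangleq\frac1{n_m}\sum_{i=1}^{n_m}\big(f(\mathbf x_i^{(m)};\Theta)-y_i^{(m)}\big)^2,
\qquad
\mathcal C_m\triangleq\{\Theta\mid\mathcal L_m(\Theta)=0\}.
$$

**Result.** Schliserman et al. (2026) treat this case with a second Γ-convergence argument, which uses continuity of $f$. Since feasible points now have zero loss, our comparison applies without rescaling.

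**Theorem 4 (Schliserman et al., 2026, Section 4).** *Let $f$ be continuous in $\Theta$, and let $\mathcal C_1,\dots,\mathcal C_M$ be nonempty. Take any sequence $\lambda\downarrow0$ and any run of Algorithm 1 with the squared loss for each $\lambda$. Then there are a subsequence $(\lambda_j)$ and a run $(\bar\Theta_t)$ of Algorithm 2 such that $\Theta_t^{(\lambda_j)}\to\bar\Theta_t$ for all $t\in[k]$.*

The proof is in Appendix B.

## 4 Discussion

**The role of nonconvexity.** Projections onto nonconvex sets can be nonunique and discontinuous. However, being a projection onto a closed set amounts to membership in that set together with a family of non-strict inequalities. Both survive limits, even when the projected point moves. This is why nonconvexity costs nothing in Theorem 1. It does matter for the behavior of Algorithm 2 as $k\to\infty$, which Schliserman et al. (2026) study in separate results that we do not revisit.

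**Rates in the regularization strength.** Remark 2 controls the length and feasibility of each step, but not the distance from $u_t$ to $\bar\Theta_t$. Evron et al. (2023) bound that distance for linear models with the exponential loss, on almost all separable datasets. It would be useful to know which deep architectures admit a similar bound.

## Appendix A. Proofs for Section 2

### A.1 Proof of Theorem 1

We may assume $\lambda<1$. Put $c=(\log\frac1\lambda)^{1/r}$ and $u_t=\Theta_t^{(\lambda)}/c$. Both depend on $\lambda$, and $c\to\infty$. Since $e^{-c^r}=\lambda$, homogeneity gives

$$
\mathcal L_m(cu)=\frac1{n_m}\sum_{i=1}^{n_m}\log\Big(1+\lambda^{\,y_i^{(m)}f(\mathbf x_i^{(m)};u)}\Big)
\qquad\text{for all }u\in\mathbb R^p. \tag{1}
$$

**Comparison.** For $z\in\mathcal C_{\tau(t)}$, Eq. (1) gives $\mathcal L_{\tau(t)}(cz)\le\log(1+\lambda)\le\lambda$. The objective of Algorithm 1 is no larger at $cu_t$ than at $cz$. Dividing by $\lambda c^2$, we obtain

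$$
\frac{\mathcal L_{\tau(t)}(cu_t)}{\lambda c^2}+\|u_t-u_{t-1}\|^2\le\frac1{c^2}+\|z-u_{t-1}\|^2
\qquad\text{for all }z\in\mathcal C_{\tau(t)}. \tag{2}
$$

Fix one such $z$. If $u_{t-1}$ is bounded along the sequence, then so are both nonnegative terms on the left of (2), and hence so is $u_t$. Since $u_0=\mathbf 0$, every $u_t$ is bounded and $\mathcal L_{\tau(t)}(cu_t)=O(\lambda c^2)$.

**Margin.** Let $q=q_{\tau(t)}(u_t)$. Keeping only the largest summand in (1) gives $\log(1+\lambda^q)\le K\lambda c^2$, for some $K>0$ independent of $\lambda$. The right side tends to zero, and $e^s-1\le2s$ on $[0,1]$. Thus $\lambda^q\le2K\lambda c^2$ for small $\lambda$. Taking logarithms and using $\log\lambda=-c^r$,

$$
q\;\ge\;a\triangleq1-\frac{\log(2Kc^2)}{c^r},\qquad\text{where }a\to1. \tag{3}
$$

By homogeneity, $a^{-1/r}u_t\in\mathcal C_{\tau(t)}$ for small $\lambda$.

**Limit.** By Bolzano–Weierstrass, $(u_1,\dots,u_k)$ converges to some $(\bar\Theta_1,\dots,\bar\Theta_k)$ along a subsequence $(\lambda_j)$. The feasible points $a^{-1/r}u_t$ also converge to $\bar\Theta_t$, so $\bar\Theta_t$ lies in the closed set $\mathcal C_{\tau(t)}$. Dropping the first term of (2) and passing to the limit gives

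$$
\|\bar\Theta_t-\bar\Theta_{t-1}\|^2\le\|z-\bar\Theta_{t-1}\|^2\qquad\text{for all }z\in\mathcal C_{\tau(t)}.
$$

Hence $\bar\Theta_t\in\Pi_{\tau(t)}(\bar\Theta_{t-1})$. Finally, homogeneity gives $f(\cdot\,;\mathbf 0)=0$, so the feasible point $\bar\Theta_t$ is nonzero. Therefore

$$
\frac{\Theta_t^{(\lambda_j)}}{\|\Theta_t^{(\lambda_j)}\|}=\frac{u_t}{\|u_t\|}\longrightarrow\frac{\bar\Theta_t}{\|\bar\Theta_t\|}.\qquad\blacksquare
$$

### A.2 The Conventions Cannot Be Dropped

This subsection only justifies the conventions of Section 2.1. The proof above does not depend on it.

**Positive degree.** Suppose $r\le0$ and $z\in\mathcal C_{\tau(1)}$. Then $sz\in\mathcal C_{\tau(1)}$ for all $s\in(0,1]$. The only possible projection of the origin is therefore the origin itself, which has no direction.

**Closed feasible sets.** Take one task with inputs $(1,0)$ and $(1,1)$, both labeled $+1$. For $\Theta=(\theta_1,\theta_2)$, consider the open quadrant $Q=\{\theta_1>0,\ \theta_2>0\}$ and the ray $R=\{\theta_1<0,\ \theta_2=0\}$. Define the $1$-positively-homogeneous model

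$$
f(\mathbf x;\Theta)=\begin{cases}|\theta_1|\,x_1+\theta_2\,x_2,&\Theta\in Q\cup R,\\[2pt]0,&\text{otherwise.}\end{cases}
$$

Its feasible set is $\{\theta_1\ge1,\ \theta_2>0\}\cup\{\theta_1\le-1,\ \theta_2=0\}$. The unique projection of the origin is $\bar\Theta_1=(-1,0)$.

Now let $\ell(s)=\log(1+e^{-s})$ and

$$
J(\Theta)=\tfrac12\ell(\theta_1)+\tfrac12\ell(\theta_1+\theta_2)+\lambda\|\Theta\|^2 .
$$

This function is strongly convex, so it has a unique minimizer $w$. Since $\ell'<0$, the equation $\nabla J(w)=0$ forces $w\in Q$.

The first objective of Algorithm 1 equals $J(\Theta)$ on $Q$. On $R$ it equals $J(-\Theta)>J(w)$. Elsewhere it is at least $\log2=J(\mathbf 0)>J(w)$. Hence $\Theta_1^{(\lambda)}=w\in Q$ for every $\lambda$, and no subsequence converges in direction to $(-1,0)$.

## Appendix B. Proofs for Section 3

**Proof of Theorem 4.** Every $z\in\mathcal C_{\tau(t)}$ has zero loss, so comparing the minimizer with $z$ gives

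$$
\frac{\mathcal L_{\tau(t)}(\Theta_t^{(\lambda)})}{\lambda}+\big\|\Theta_t^{(\lambda)}-\Theta_{t-1}^{(\lambda)}\big\|^2\le\big\|z-\Theta_{t-1}^{(\lambda)}\big\|^2. \tag{4}
$$

By induction on $t$, the iterates are bounded uniformly in $\lambda$, and $\mathcal L_{\tau(t)}(\Theta_t^{(\lambda)})=O(\lambda)$. Choose a subsequence along which $\Theta_t^{(\lambda_j)}\to\bar\Theta_t$ for all $t\in[k]$. By continuity, $\mathcal L_{\tau(t)}(\bar\Theta_t)=0$, so $\bar\Theta_t\in\mathcal C_{\tau(t)}$.

Dropping the first term of (4) and passing to the limit gives $\|\bar\Theta_t-\bar\Theta_{t-1}\|\le\|z-\bar\Theta_{t-1}\|$ for every $z\in\mathcal C_{\tau(t)}$. Thus $\bar\Theta_t\in\Pi_{\tau(t)}(\bar\Theta_{t-1})$. $\blacksquare$
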